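# On the dimension of nearest neighbor-preserving embedding and beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euclidean dimension needed to embed an arbitrary $n$-point metric so that every point keeps exactly its $k$ nearest neighbors. Previous studies give a lower bound linear in $k$ and an upper bound polynomial in $k$ and $\log n$, leaving the exponent of $k$ open. We prove that the required dimension is that of a spherical code with $\Theta(n)$ vectors and inner products at most $\Theta(1/k)$. Consequently, for $n\ge k^3$ it lies between $\Omega(k^2\log n/\log k)$ and $O(k^2\log n)$, so the exponent is two. The dimension is $\Theta(k^{3/2})$ for $k^{3/2}\le n\le k^2$, and it becomes linear in $n$ exactly when $k$ reaches the order $n^{2/3}$. We further extend the quadratic rate to hyperbolic space and to $\ell_p$ with $1\le p\le2$.

## 1 Introduction

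Nearest neighbor search is one of the main uses of a learned embedding. Classification, retrieval and the construction of similarity graphs often use only the $k$ points closest to each item. For these tasks an embedding may distort distances freely, provided that it returns the correct neighbors.

How many dimensions does this take? Chatziafratis and Indyk (2024) proved lower bounds for embeddings that preserve the top $k$ neighbors. Avdiukhin et al. (2024) showed that $\Theta(k)$ Euclidean dimensions are necessary and sufficient to preserve the order *among* the $k$ neighbors of each point. That guarantee allows unrelated points to come closer than the true neighbors. When the true neighbors must remain the nearest points, they obtained a dimension polynomial in $k$ and $\log n$. To our knowledge, the best lower bound for this problem was $\Omega(k+\log n)$, so it was unknown whether excluding false neighbors changes the exponent of $k$.

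We show that it does. Our results are the following.

1. We give an explicit metric whose neighbor-preserving embeddings all yield a spherical code of about $n/2-k$ vectors with inner products at most $3/k$.
2. Conversely, from any spherical code of $Cn$ vectors with inner products at most $1/(Ck)$, we build a neighbor-preserving embedding of every $n$-point metric in the same dimension. Here $C$ is an absolute constant.
3. These two theorems give the rates in Table 1, which also hold in hyperbolic space for $k\ge7$. In $\ell_p$, dimension $O_p(k^2\log n)$ suffices for every $1\le p<\infty$, and the exponent two is optimal for $1\le p\le2$.

**Table 1.** Worst-case dimension, up to absolute constants, for $k\ge2$ and $n\ge4k+4$.

| Range | Lower bound | Upper bound |
|---|---|---|
| $n\le k^{3/2}$ | $n$ | $n$ |
| $k^{3/2}\le n\le k^2$ | $k^{3/2}$ | $k^{3/2}$ |
| $k^2\le n\le k^3$ | $\sqrt{nk}$ | $\min\{n/\sqrt k,\ k^2\}$ |
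| $n\ge k^3$ | $k^2\log n/\log k$ | $k^2\min\{\log n,\ (\log n/\log k)^2\}$ |

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 states the Euclidean results and explains their proofs, and Section 5 concludes. Appendix A treats other geometries. Complete proofs are in Supplement B.

## 2 Background: Nearest neighbors and spherical codes

Let $(V,\delta)$ be an $n$-point metric space whose pairwise distances are distinct, and let $1\le k<n$. We write $\mathcal N(x)$ for the $k$ points of $V\setminus\{x\}$ nearest to $x$.

**Definition 2.1.** A map $f:V\to\mathbb R^d$ *preserves neighbor sets* if
$$\|f(x)-f(y)\|<\|f(x)-f(z)\|\tag{1}$$
whenever $y\in\mathcal N(x)$ and $z\notin\mathcal N(x)\cup\{x\}$. It *preserves neighbor lists* if (1) holds whenever $y\in\mathcal N(x)$ and $\delta(x,y)<\delta(x,z)$.

Let $D_{\rm set}(n,k)\le D_{\rm list}(n,k)$ be the least dimensions in which such maps exist for every $(V,\delta)$. We prove lower bounds for sets and upper bounds for lists, so each result applies to both. Definition 2.1 extends to other target spaces by replacing the distance in (1).

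**Definition 2.2.** For $0<\eta<1$, an *$(N,\eta)$-code* is a set of $N$ unit vectors whose pairwise inner products are at most $\eta$. The least dimension containing such a code is denoted by $S(N,\eta)$.

The inner products of a code are bounded only from above. Throughout, $a_-=\max\{-a,0\}$, logarithms are natural, and $\lesssim$ and $\gtrsim$ hide absolute constants.

## 3 Previous study: Ordinal embedding

Preserving the order of all pairwise distances requires dimension $\Theta(n)$ (Bilu and Linial, 2005; Alon et al., 2008). The closest work to ours is Avdiukhin et al. (2024), who exploit the sparsity of the graph of relevant pairs. They place the points in an order in which each has few earlier neighbors, and solve a small linear system for each point. We use this scheme too. Our additional task is to control all the remaining pairs.

A related quantity is the sphericity of a graph, the least dimension in which its edges are exactly the pairs below one distance threshold. Frankl and Maehara (1988) bounded it by random projection. Complete bipartite graphs are the standard hard examples (Bilu and Linial, 2005), and Maehara (1991) related their sphericity to packing. Our lower bound builds on these examples. It needs an additional argument because, in the nearest neighbor problem, every point has its own threshold.

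Two other settings give different answers. Local metric embedding approximates the values of selected distances (see Jain and Tu, 2026). Retrieval models with separate query and document vectors attain nearly optimal margins for $k$-sparse relevance in dimension $O(k\log n)$ (Bangachev et al., 2026). In our setting one vector plays both roles.

## 4 Euclidean embedding

Section 4.1 gives the lower bound, and Sections 4.2 and 4.3 give the matching construction. Section 4.4 derives Table 1.

### 4.1 Limitation of low-dimensional embedding

**Theorem 4.1.** For $k\ge1$ and $n\ge2k+4$,
$$D_{\rm set}(n,k)\ \ge\ S\big(\lfloor n/2\rfloor-k,\ \min\{1/2,\,3/k\}\big).$$

For $k\ge2$, the bound comes from the following metric.

**Example 4.1.** Let $V=A\cup B\cup\{l_1,\dots,l_m\}$, where $|A|=k-1$, $|B|=k$ and $m=n-2k+1$. Assign distinct distances in $[1,2]$, increasing through these groups of pairs:

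- the pairs $ab$ with $a\in A$ and $b\in B$;
- the pairs $al_i$ with $a\in A$;
- the pairs $l_1l_2,\ l_2l_3,\dots,l_{m-1}l_m$, in this order;
- the pairs $bl_m$ with $b\in B$;
- all remaining pairs.

Any such assignment is a metric, and it satisfies
$$\mathcal N(a)=B,\qquad \mathcal N(b)=A\cup\{l_m\},\qquad \mathcal N(l_i)=A\cup\{l_{i-1}\}\quad(i\ge2).\tag{2}$$
If all distances are close enough to 1, the metric is a perturbed regular simplex. Thus the lower bound holds even for Euclidean input data.

To see the idea, call the distance to the $k$th neighbor in the embedding the *radius* of a point. Comparing the centroids of $A$ and $B$ shows that the radii in $B$ exceed those in $A$, on average, by a factor of at most $1+O(1/k)$. The chain $l_2,\dots,l_m$ passes this bound to all its members. They must therefore lie near the centroid of $A$ while remaining far from one another, which forces angles of at least $\pi/2-O(1/k)$. Supplement B.1 gives the details.

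### 4.2 Proposed construction

The *neighbor graph* joins $x$ and $y$ if $y\in\mathcal N(x)$ or $x\in\mathcal N(y)$. Order $V$ by increasing $r(x)=\max_{y\in\mathcal N(x)}\delta(x,y)$, and let $P(x)$ be the set of earlier vertices joined to $x$. For $y\in P(x)$ we have $\delta(x,y)\le\max\{r(x),r(y)\}=r(x)$, so $y\in\mathcal N(x)$. Hence
$$|P(x)|\le k.\tag{3}$$

An embedding preserves neighbor lists if it orders the edges as $\delta$ does and makes every non-edge longer than every edge. The next proposition provides this.

**Proposition 4.1.** There is an absolute integer $C\ge8$ with the following property. Put $N=Cn$, $\eta=1/(Ck)$ and $t=1/(100k)$, and suppose that $N\ge\eta^{-3/2}$. Take an ordered $n$-vertex graph satisfying (3), with arbitrary numbers $t_{xy}\in[t,2t]$ on its edges. Then there are unit vectors $u_x\in\mathbb R^{S(N,\eta)}$ such that
$$\langle u_x,u_y\rangle=t_{xy}\ \text{ on edges},\qquad \langle u_x,u_y\rangle<t\ \text{ on non-edges}.$$

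For each $x$, we draw a fresh vector $v_x$ from the code and set
$$u_x=\beta v_x+\sum_{y\in P(x)}\alpha_yu_y,\tag{4}$$
with coefficients determined by the edge equations. The main difficulty is that a code can have large negative inner products, which could make these equations singular. We show that random drawing keeps the total negative part small on every set $P(x)$. The coefficients in (4) are then nonnegative, so the one-sided bound of the code controls all non-edges. The proof is given in Supplements B.2 and B.3.

### 4.3 Representation theorem

**Theorem 4.2.** With $C$ as in Proposition 4.1, for all $1\le k<n$,
$$D_{\rm list}(n,k)\ \le\ S\big(Cn,\ 1/(Ck)\big).$$
The embedding consists of unit vectors, so it also preserves neighbor lists under inner product and cosine similarity.

**Proof.** Choose $t_{xy}\in[t,2t]$ strictly decreasing in $\delta(x,y)$ on the edges of the neighbor graph. If $N\ge\eta^{-3/2}$, apply Proposition 4.1.

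Otherwise, Proposition 4.2(i) below gives $S(N,\eta)\ge N/8\ge n$. Let $T$ have entries $t_{xy}$ on edges and zero elsewhere. For small $\varepsilon>0$, the matrix $I+\varepsilon T$ is the Gram matrix of suitable unit vectors in $\mathbb R^n$. ∎

The last construction shows that $D_{\rm list}(n,k)\le n$ in all cases.

### 4.4 Explicit rates

The following estimates come from coding theory, and we do not claim them as new. The lower bounds follow Welch (1974), Alon (2003) and Balla's work on Tietäväinen's conjecture. Supplement B.4 derives them in the one-sided form that we need.

**Proposition 4.2.** Let $0<\eta\le1/2$, $N\ge2$ and $S=S(N,\eta)$.

(i) $S\ge\frac18\min\{N,\eta^{-3/2}\}$ and $S\ge\log N/\log 3$.

(ii) If $N\ge\eta^{-1}$, then $S\gtrsim\min\{\sqrt{N/\eta},\ \eta^{-2}\}$.

(iii) If $N\ge\eta^{-3}$, then $S\gtrsim\eta^{-2}\log N/\log(1/\eta)$.

(iv) $S\lesssim\min\big\{\eta^{-3/2}\lceil\eta^2N\rceil,\ \ \eta^{-2}\log N,\ \ \eta^{-2}\lceil\log N/\log(1/\eta)\rceil^2\big\}$.

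**Corollary 4.1.** Both $D_{\rm set}$ and $D_{\rm list}$ satisfy Table 1. Moreover, $D_{\rm list}(n,k)=o(n)$ if and only if $k=o(n^{2/3})$.

**Proof.** For $n\ge4k+4$ we have $\lfloor n/2\rfloor-k\ge n/4$. Substituting Proposition 4.2 into Theorems 4.1 and 4.2 gives the table. For $k<6$, the logarithmic bound in (i) supplies all the lower bounds. The last claim follows from the first two rows, since $D_{\rm list}$ is nondecreasing in $k$. ∎

In particular, the dimension is $\Theta(k^2)$ when $k^3\le n\le k^{O(1)}$. The second row of the table depends on allowing one-sided codes. Indeed, $k^2$ vectors with inner products $O(1/k)$ in absolute value would need dimension $\Omega(k^2)$.

## 5 Conclusion

We have identified the dimension of nearest neighbor-preserving embedding with the spherical code function $S$, up to absolute constants in its arguments. For large data sets, keeping the true neighbors nearest raises the exponent of $k$ from one to two.

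Table 1 retains a factor of at most $k^{1/4}$ in its third row and at most $\log k$ in its fourth. We have not removed these factors. By Theorems 4.1 and 4.2, removing them amounts to sharpening the estimates for spherical codes.

## A Further extension beyond Euclidean space

### A.1 Hyperbolic space

Hyperbolic space represents trees in two dimensions (Sarkar, 2011). For general neighbor lists, however, negative curvature does not improve the rates.

**Theorem A.1.** Let $k\ge7$ and $n\ge2k+4$. Any map of Example 4.1 into $\mathbb H^d$ that preserves neighbor sets has
$$d\ge S\big(\lfloor n/2\rfloor-k,\ 3/(k-1)\big).$$
Conversely, every $n$-point metric has a map into $\mathbb H^d$ preserving neighbor lists with $d=D_{\rm list}(n,k)$.

The proof in Supplement B.5 replaces the centroid comparison by the reverse Cauchy–Schwarz inequality.

### A.2 The spaces $\ell_p$

The polynomial upper bound of Avdiukhin et al. (2024) also covers $\ell_p$. The quadratic upper bound holds there as well.

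**Theorem A.2.**

(i) For $1\le p<\infty$, every $n$-point metric has a map into $\ell_p^d$ preserving neighbor lists with $d=O_p(k^2\log n)$.

(ii) For $1\le p\le2$, $k\ge6$ and $n\ge k^3$, any map of Example 4.1 into $\ell_p^d$ preserving neighbor sets has $d\gtrsim k^2/\log^2k$.

For (i), a random linear map gives approximately correct edge lengths, and Brouwer's fixed point theorem removes the error. For (ii), we bound the effective rank contributed by one coordinate. Both proofs are in Supplement B.6.

## References

- N. Alon (2003). Problems and results in extremal combinatorics I. *Discrete Math.*
- N. Alon, M. Bădoiu, E. Demaine, M. Farach-Colton, M. Hajiaghayi, A. Sidiropoulos (2008). Ordinal embeddings of minimum relaxation. *ACM Trans. Algorithms.*
- D. Avdiukhin, V. Chatziafratis, O. Fischer, G. Yaroslavtsev (2024). Embedding dimension of contrastive learning and $k$-nearest neighbors. *NeurIPS.*
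- K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy (2026). Is dimensionality a barrier for retrieval models? arXiv:2605.23556.
- Y. Bilu, N. Linial (2005). Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory B.*
- P. Cameron, J.-M. Goethals, J. Seidel (1978). Strongly regular graphs having strongly regular subconstituents. *J. Algebra.*
- V. Chatziafratis, P. Indyk (2024). Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals and top-$k$ nearest neighbors. *SOSA.*
- H. Cohn, A. Kumar (2007). Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*
- R. DeVore (2007). Deterministic constructions of compressed sensing matrices. *J. Complexity.*
- P. Frankl, H. Maehara (1988). The Johnson–Lindenstrauss lemma and the sphericity of some graphs. *J. Combin. Theory B.*
- V. Jain, D. Tu (2026). On graphically local versions of metric embeddings. arXiv:2608.15779.
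- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces.* Springer.
- H. Maehara (1991). Dispersed points and geometric embedding of complete bipartite graphs. *Discrete Comput. Geom.*
- R. Sarkar (2011). Low distortion Delaunay embedding of trees in hyperbolic plane. *Graph Drawing.*
- I. Schoenberg (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*
- L. Welch (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory.*

# Supplementary Material

## B Proofs

### B.1 Proof of Theorem 4.1

Put $\eta=\min\{1/2,3/k\}$. It suffices to find $\lfloor n/2\rfloor-k\ge2$ vectors $w_i\in\mathbb R^d$ with
$$\|w_i-w_j\|^2>2(1-\eta)\max\{\|w_i\|^2,\|w_j\|^2\}\qquad(i\ne j).\tag{5}$$
Indeed, $2(1-\eta)\ge1$ shows that no $w_i$ is zero. If $\|w_j\|=\tau\|w_i\|$ with $0<\tau\le1$, the cosine of their angle is less than $\tau/2-(1-2\eta)/(2\tau)\le\eta$. The normalized vectors thus form the required code.

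For $k=1$, take a metric in which one point $a$ is the nearest neighbor of all the others. The vectors $f(x)-f(a)$, $x\ne a$, satisfy (5).

For $k\ge2$, take Example 4.1 and identify points with their images. Put
$$\rho_x=\max_{y\in\mathcal N(x)}\|x-y\|^2,\qquad \rho=\min_{b\in B}\rho_b,\qquad \mu=\frac1{k-1}\sum_{a\in A}\rho_a.$$
If $y\in\mathcal N(x)$ and $x\notin\mathcal N(y)$, then $\rho_y<\|x-y\|^2\le\rho_x$. Hence (2) gives
$$\rho_{l_2}<\rho_{l_3}<\dots<\rho_{l_m}<\rho.\tag{6}$$
For distinct even $i,j$, neither of $l_i,l_j$ is a neighbor of the other, so
$$\|l_i-l_j\|^2>\max\{\rho_{l_i},\rho_{l_j}\}.\tag{7}$$

Let $\bar a$ be the centroid of $A$, and put
$$\sigma_A^2=\frac1{|A|}\sum_a\|a-\bar a\|^2=\frac1{2|A|^2}\sum_{a,a'}\|a-a'\|^2.$$
Define $\bar b$ and $\sigma_B^2$ likewise. There are no neighbor pairs within $A$ or within $B$, so
$$\sigma_A^2\ge\frac{k-2}{2(k-1)}\mu,\qquad \sigma_B^2\ge\frac{k-1}{2k}\rho.$$
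Since $\mathcal N(a)=B$, we also have
$$\sigma_A^2+\sigma_B^2+\|\bar a-\bar b\|^2=\frac1{|A||B|}\sum_{a,b}\|a-b\|^2\le\mu.$$
Together these give $\mu\ge(1-1/k)^2\rho$, and therefore
$$\sigma_A^2\ge\frac{(k-1)(k-2)}{2k^2}\rho\ge\frac{1-3/k}{2}\rho.\tag{8}$$

For even $i$, let $w_i=l_i-\bar a$. Since $A\subset\mathcal N(l_i)$,
$$\|w_i\|^2=\frac1{|A|}\sum_a\|l_i-a\|^2-\sigma_A^2\le\rho_{l_i}-\sigma_A^2.\tag{9}$$
For $k\le6$ this is at most $\rho_{l_i}$. For $k>6$, it is at most $(1+\eta)\rho_{l_i}/2$ by (6) and (8). In both cases $2(1-\eta)\|w_i\|^2\le\rho_{l_i}$, so (7) implies (5). There are $\lfloor m/2\rfloor\ge\lfloor n/2\rfloor-k$ even indices. ∎

### B.2 Negative inner products in a code

For an $(N,\eta)$-code, write $s(v,v')=\langle v,v'\rangle_-$. Let $\operatorname{Av}$ denote the average over all $N^2$ ordered pairs.

**Lemma B.1.**

(a) For every odd $q\ge1$, $\operatorname{Av}s^q\le\eta^q+1/N$.

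(b) For every code vector $v'$, the sum of $s(v,v')^2$ over those $v$ with $s(v,v')>2\sqrt\eta$ is at most $4/3$.

**Proof.** (a) We have $\sum_{v,v'}\langle v,v'\rangle^q=\|\sum_vv^{\otimes q}\|^2\ge0$, and the positive terms sum to at most $N+N^2\eta^q$.

(b) Let $\sigma$ be the sum in question, and put $w=\sum s(v,v')v$ over the same vectors. Then $\sigma=-\langle w,v'\rangle$, so
$$\sigma^2\le\|w\|^2\le\sigma+\eta\Big(\sum s(v,v')\Big)^2\le\sigma+\sigma^2/4.\qquad∎$$

**Lemma B.2.** There are absolute constants $\eta_0,c_0,C_0>0$ such that the following holds. Let $\eta\le\eta_0$, $N\ge\eta^{-3/2}$ and $\lambda=1800\log N$. Every $(N,\eta)$-code has a subset $Q$ with $|Q|\ge c_0N$ and
$$\frac1{|Q|}\sum_{v\in Q}e^{\lambda s(v,v')}\le e^{C_0\lambda\eta}\qquad\text{for all }v'\in Q.\tag{10}$$

**Proof.** Let $q$ be the largest odd integer with $\eta^qN\ge1$. Then $q\ge1$ and $\log N\le3q\log(1/\eta)$. By Lemma B.1(a) and Markov's inequality, at least $N/2$ vectors $v'$ satisfy
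$$\sum_v\big(s(v,v')/\eta\big)^q\le4N.\tag{11}$$
Put $s_0=1/10800$, and take $\eta_0$ with $2\sqrt{\eta_0}\le s_0$. Join two of these vectors if $s>s_0$. By Lemma B.1(b), this graph has maximum degree at most $4/(3s_0^2)$. It therefore has an independent set $Q$ of size at least $c_0N$, for an absolute $c_0>0$.

Fix $v'\in Q$. We bound $e^{\lambda s}-1$, where $s=s(v,v')$ and $v\in Q$, in three ranges.

*Range $s\le2\eta$.* Each term is at most $e^{2\lambda\eta}-1$.

*Range $2\eta<s\le2\sqrt\eta$.* For small $\eta_0$, we have $\lambda s\le10800\,q\sqrt\eta\log(1/\eta)\le q\log2$. Hence
$$e^{\lambda s}-1\le\lambda s\,2^q\le2\lambda\eta\,(s/\eta)^q.$$
By (11), these terms sum to at most $8\lambda\eta N$.

*Range $2\sqrt\eta<s\le s_0$.* Here $e^{\lambda s}\le N^{1/6}$, so $e^{\lambda s}-1\le\lambda s+\lambda^2s^2N^{1/6}$. By Lemma B.1(b), these terms sum to at most $\lambda\eta^{-1/2}+2\lambda^2N^{1/6}$. The hypothesis on $N$ gives $\eta^{-1/2}\le\eta N$. For small $\eta_0$, it also gives $2\lambda N^{1/6}\le N^{1/3}\le\eta N$. The sum is thus at most $2\lambda\eta N$.

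The left side of (10) is therefore at most $e^{2\lambda\eta}+10\lambda\eta/c_0$. Taking $C_0=2+10/c_0$ proves the lemma. ∎

### B.3 Proof of Proposition 4.1

Put $\gamma=1/100$ and choose an integer $C\ge\max\{800,\ 1/\eta_0,\ 2/c_0,\ 2400C_0\}$. Apply Lemma B.2 to a code in dimension $S(N,\eta)$. Then
$$|Q|\ge2n,\qquad \eta\le t/8,\qquad 4\gamma t+6C_0\eta\le\gamma/(2k).\tag{12}$$

We place the vertices in order, drawing $v_x$ uniformly from the unused vectors of $Q$. Consider three conditions on the vertices placed so far.

- **(I1)** Each $u_y$ is a unit vector of the form $\sum_vc_{yv}v$, where $v$ ranges over vectors already drawn, $c_{yv}\ge0$ and $\sum_vc_{yv}\le2$.
- **(I2)** Inner products equal $t_{yz}$ on edges and are less than $t$ on non-edges.
- **(I3)** For all $z\in V$ and $v\in Q$, the sum of $\langle u_y,v\rangle_-$ over placed $y\in P(z)$ is at most $\gamma$.

We stop if (I3) fails. Step 1 shows that (I1) and (I2) persist until then. Steps 2 and 3 show that, with positive probability, we never stop.

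**Step 1: Placing one vertex.** Suppose that (I1)–(I3) hold and that $x$ is next. Write the Gram matrix of $(u_y)_{y\in P(x)}$ as $G=I+G_+-G_-$, where $G_+$ and $G_-$ contain the positive and negative parts of the off-diagonal entries.

By (I2), the entries of $G_+$ are at most $2t$, so its column sums are at most $2kt=0.02$. By (I1), (I3) and subadditivity of the negative part, each $z\in P(x)$ satisfies
$$\sum_{y\in P(x)}\langle u_y,u_z\rangle_-\le\sum_vc_{zv}\sum_{y\in P(x)}\langle u_y,v\rangle_-\le2\gamma=0.02.$$
Thus $G$ is invertible, with $\|G^{-1}\|_{1\to1}\le1/0.96$. Moreover,
$$R=(I-G_-)^{-1}=\sum_{j\ge0}G_-^j$$
is symmetric and entrywise nonnegative, with $\|R\|_{1\to1}\le2$.

Let $b_y=\langle v_x,u_y\rangle$ for $y\in P(x)$. Since $v_x$ is unused, (I1) gives $b_y\le2\eta$. By (I3), $\|b_-\|_1\le\gamma$. For $\beta\in[0,2]$, define
$$r_y=t_{xy}-\beta b_y,\qquad \alpha=G^{-1}r.$$
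Then
$$t/2\le r_y\le2t+2(b_y)_-,\tag{13}$$
so $\|r\|_1\le0.04$ and $\|\alpha\|_1\le1/20$. Every entry of $G_+\alpha$ has absolute value at most $t/10$, which gives $\alpha=R(r-G_+\alpha)\ge0$. In turn $G_+\alpha\ge0$, and hence
$$0\le\alpha\le Rr\quad\text{entrywise}.\tag{14}$$

For every $\beta\in[0,2]$, the vector (4) has inner product $t_{xy}$ with each $u_y$, $y\in P(x)$. Its norm is continuous in $\beta$ and differs from $\beta$ by at most $1/20$. We may thus choose $\beta\le1.05$ so that $u_x$ is a unit vector. When $P(x)$ is empty, this means $u_x=v_x$.

The coefficients of $u_x$ in the code vectors are nonnegative and sum to at most $1.05+2/20\le2$, so (I1) persists. For an earlier $z\notin P(x)$,
$$\langle u_x,u_z\rangle\le2\beta\eta+2t\|\alpha\|_1\le t/2+t/10<t,$$
so (I2) persists.

**Step 2: The negative part added by one vertex.** Fix $v\in Q$. Let $g_y=\langle u_y,v\rangle_-$ for $y\in P(x)$, and put $h=Rg$. By (I3), $h\ge0$ and $\|h\|_1\le2\gamma$. The vector $h$ is determined before $v_x$ is drawn. By (4), (13), (14) and the symmetry of $R$,
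$$
\begin{aligned}
\langle u_x,v\rangle_-&\le2s(v_x,v)+\langle r,h\rangle\\
&\le2s(v_x,v)+4\gamma t+2\sum_{y\in P(x)}h_y\sum_{v'}c_{yv'}\,s(v_x,v')\\
&=4\gamma t+\sum_{v'\in Q}\omega_{v'}\,s(v_x,v').
\end{aligned}
$$
The weights $\omega_{v'}$ are nonnegative, are determined before $v_x$ is drawn, and sum to at most $2+8\gamma\le3$.

At least half of $Q$ is unused. Since $e^{\lambda s}-1\ge0$, inequality (10) gives
$$\mathbb E\big[e^{\lambda s(v_x,v')}\mid\text{past}\big]\le1+2\big(e^{C_0\lambda\eta}-1\big)\le e^{2C_0\lambda\eta}.$$
Apply convexity of the exponential with weights $\omega_{v'}/3$, placing any remaining weight at zero. By (12),
$$\mathbb E\Big[\exp\Big(\frac\lambda3\langle u_x,v\rangle_-\Big)\,\Big|\,\text{past}\Big]\le\exp\Big(\frac\lambda3(4\gamma t+6C_0\eta)\Big)\le\exp\Big(\frac{\lambda\gamma}{6k}\Big).\tag{15}$$

**Step 3: The probability of stopping.** Fix $z\in V$ and $v\in Q$. Put $X_y=\langle u_y,v\rangle_-$ if $y$ is placed, and $X_y=0$ otherwise. The bound (15) holds for $X_y$ both before and after stopping. Iterating it over the at most $k$ vertices of $P(z)$ and applying Markov's inequality, we obtain
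$$\Pr\Big[\sum_{y\in P(z)}X_y>\gamma\Big]\le e^{-\lambda\gamma/3}\,e^{\lambda\gamma/6}=N^{-3}.$$
There are at most $N^2$ pairs $(z,v)$. With probability at least $1-1/N$, all vertices are placed, and (I2) gives the assertion. ∎

### B.4 Proof of Proposition 4.2

Consider a code in $\mathbb R^d$. The vectors $v^{\otimes j}$ span a space of dimension at most $\binom{d+j-1}{j}$. Applying $\|G\|_F^2\ge(\operatorname{tr}G)^2/\operatorname{rank}G$ to their Gram matrix gives
$$\binom{d+j-1}{j}^{-1}\le\operatorname{Av}\langle v,v'\rangle^{2j}\le\frac1N+\eta^{2j}+\operatorname{Av}s^{2j}.\tag{16}$$

(i) Lemma B.1 gives $\operatorname{Av}s^2\le2\sqrt\eta\,(\eta+1/N)+4/(3N)$. With $j=1$, (16) yields $1/d\le5/N+3\eta^{3/2}$, which proves the first bound. For the second, the open balls of radius $1/2$ around the code vectors are disjoint and lie in a ball of radius $3/2$. Hence $N\le3^d$.

(ii) By Cauchy–Schwarz and Lemma B.1(a),
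$$\operatorname{Av}s^2\le(\operatorname{Av}s\cdot\operatorname{Av}s^3)^{1/2}\le\big(2\eta(\eta^3+1/N)\big)^{1/2}.$$
Since $1/N\le\sqrt{\eta/N}$, (16) gives $1/d\lesssim\eta^2+\sqrt{\eta/N}$.

(iii) Whenever $\eta^{2j+1}N\ge1$, Lemma B.1(a) and Hölder's inequality give $\operatorname{Av}s^{2j}\le2\eta^{2j}$. Therefore
$$\operatorname{Av}\langle v,v'\rangle^{2j}\le4\eta^{2j}.\tag{17}$$
Take the largest such $j\ge1$, so that $j\ge\log N/(5\log(1/\eta))$. The binomial coefficient in (16) is at most $(3(d+j)/j)^j$. It follows that $d\ge j\,(1/(12\eta^2)-1)$, which is at least $j/(24\eta^2)$ for $\eta\le1/5$. For $\eta>1/5$, use the logarithmic bound in (i).

(iv) For every prime power $q$, there are $(q+1)(q^3+1)$ unit vectors in dimension $q(q^2-q+1)$ whose pairwise inner products lie in $\{-1/q,\,1/q^2\}$ (Cameron et al., 1978; Cohn and Kumar, 2007, Table 1). Choose a prime with $\eta^{-1/2}\le q\lesssim\eta^{-1/2}$. Placing $\lceil\eta^2N\rceil$ copies in orthogonal subspaces gives the first bound.

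Normalized random sign vectors give the second bound, by Hoeffding's inequality and a union bound.

For the third, put $j=\lceil\log N/\log(1/\eta)\rceil$ and choose a prime with $j/\eta\le q\lesssim j/\eta$. Following DeVore (2007), take the normalized indicator vectors of the graphs of polynomials of degree at most $j$ over $\mathbb F_q$. These are $q^{j+1}\ge N$ vectors in $\mathbb R^{q^2}$, with inner products at most $j/q\le\eta$. ∎

### B.5 Proof of Theorem A.1

We use the hyperboloid model, in which $[x,y]=x_0y_0-\sum_{i\ge1}x_iy_i$ is the hyperbolic cosine of the distance. Define $\rho_x$, $\rho$ and $\mu$ as in B.1, with $[x,y]-1$ in place of $\|x-y\|^2$. Then (6) and (7) hold with the same replacement.

Let $\bar a,\bar b$ be the centroids in $\mathbb R^{1+d}$. Put $\theta=1-1/(k-1)$ and $\nu=[\bar a,\bar a]-1$. From (2),
$$\nu\ge\theta\mu,\qquad [\bar b,\bar b]\ge1+\theta\rho,\qquad 1\le[\bar a,\bar b]\le1+\mu\le1+\nu/\theta.$$
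We use the elementary inequality $(1+z)^2\le(1+cz)(1+z/c)$, valid for $z\ge0$ and $c>0$. With the reverse Cauchy–Schwarz inequality for timelike vectors, it gives
$$(1+\nu)(1+\theta\rho)\le[\bar a,\bar b]^2\le(1+\nu)(1+\nu/\theta^2).$$
Thus $\nu\ge\theta^3\rho$.

After an isometry, $\bar a=(\sqrt{1+\nu},0)$. For even $i$, write $l_i=(\sqrt{1+\|w_i\|^2},\,w_i)$. Then
$$1+\|w_i\|^2=\frac{[l_i,\bar a]^2}{1+\nu}\le\frac{(1+\rho_{l_i})^2}{1+\theta^3\rho_{l_i}}\le1+\frac{\rho_{l_i}}{\theta^3}.$$
The arithmetic–geometric mean inequality gives $[l_i,l_j]-1\le\|w_i-w_j\|^2/2$. Hence (7) implies (5) with $\eta=3/(k-1)$, which satisfies $1-\theta^3\le\eta\le1/2$. This proves the lower bound.

For the converse, multiply a Euclidean embedding by $\varepsilon$ and apply the exponential map at a point of $\mathbb H^d$. As $\varepsilon\to0$, the hyperbolic distances divided by $\varepsilon$ converge to the original distances. The finitely many strict inequalities (1) therefore hold for small $\varepsilon$. ∎

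### B.6 Proof of Theorem A.2

**Upper bound.** Let $\xi\in\mathbb R^V$ have independent entries uniform on $[-1,1]$, and put $\Phi(w)=\mathbb E|\langle\xi,w\rangle|^p$. Let $T$ be a matrix whose $d$ rows are independent copies of $\xi$. The function $|\cdot|^p$ is Lipschitz on $[-4,4]$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) therefore give
$$\mathbb E\sup_{\|w\|_1\le4}\Big|\frac1d\|Tw\|_p^p-\Phi(w)\Big|\le O_p(1)\,\mathbb E\Big\|\frac1d\sum_{j=1}^d\epsilon_jT_j\Big\|_\infty=O_p\Big(\sqrt{\frac{\log n}{d}}\Big).\tag{18}$$
Here $T_j$ are the rows and $\epsilon_j$ are independent random signs. Fix a matrix $T$ for which the supremum is at most this bound.

Let $E$ be the edge set of the neighbor graph, ordered as in Section 4.2, and let $0<a\le1/(3k)$. For $\alpha\in[a,3a]^E$, define
$$u_x=e_x+\sum_{y\in P(x)}\alpha_{xy}e_y,$$
where $(e_x)$ is the standard basis. Set $\alpha_{xy}=0$ on non-edges. If $y$ precedes $x$, then $u_x-u_y=e_x-e_y+w$, where
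$$w_x=0,\qquad w_y=\alpha_{xy},\qquad \|w\|_1\le2,\qquad \|w\|_2^2\le18ka^2.$$

The function $\psi(r)=\mathbb E|\xi_x+r|^p$ has derivative $(|r+1|^p-|r-1|^p)/2$. This derivative is odd, positive for $r>0$, and Lipschitz on bounded intervals. Taylor's formula gives
$$\Phi(u_x-u_y)=\mathbb E\,\psi(-\xi_y+\langle\xi,w\rangle)=F-\kappa\alpha_{xy}+O_p(ka^2),$$
where $F=\mathbb E\psi(\xi_y)$ and $\kappa=\mathbb E[\xi_y\psi'(\xi_y)]>0$ depend only on $p$.

Take $a=c_p/k$ with $c_p$ small, and then $d=\lceil C_pk^2\log n\rceil$ with $C_p$ large. By (18), for all $\alpha$ and all $x\ne y$,
$$\frac1d\|Tu_x-Tu_y\|_p^p=F-\kappa\big(\alpha_{xy}+\varepsilon_{xy}(\alpha)\big),$$
where $\varepsilon_{xy}$ is continuous and $|\varepsilon_{xy}|\le a/2$.

Choose $t_{xy}\in[3a/2,5a/2]$ strictly decreasing in $\delta(x,y)$ on $E$. The continuous map $\alpha\mapsto(t_{xy}-\varepsilon_{xy}(\alpha))_{xy\in E}$ sends $[a,3a]^E$ into itself, so it has a fixed point. At that point, $\frac1d\|Tu_x-Tu_y\|_p^p$ equals $F-\kappa t_{xy}$ on edges and is at least $F-\kappa a/2$ on non-edges. Thus $x\mapsto Tu_x$ preserves neighbor lists.

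**Lower bound.** For $1\le p\le2$, there is a map $\phi$ from $\mathbb R$ to a Hilbert space with $\|\phi(r)-\phi(r')\|^2=|r-r'|^p$ (Schoenberg, 1938). Applying $\phi$ to each coordinate gives a Hilbert space embedding that preserves neighbor sets, so B.1 applies.

Put $\eta=3/k$ and keep $N=\lceil\eta^{-3}\rceil$ of the vectors $w_i$. By (6)–(9), they satisfy $\|w_i\|^2\le\rho$ and $\|w_i-w_j\|^2\ge\sigma_A^2\ge\rho/4$. Their normalizations satisfy (17) with $j=1$. Centering a Gram matrix does not increase its Frobenius norm, so their centered Gram matrix $K$ obeys
$$\|K\|_F^2\le4\eta^2N^2\rho^2,\qquad \operatorname{tr}K\ge(N-1)\rho/8.\tag{19}$$

We have $K=\sum_{c=1}^dK_c$, where $K_c$ is the centered Gram matrix of $\phi(r_1),\dots,\phi(r_N)$ and the $r_i$ are the $c$th coordinates of the retained points. We claim that
$$\lambda_{\max}(K_c)\ge\frac{\operatorname{tr}K_c}{4(1+\log N)}.\tag{20}$$

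We may assume that $K_c\ne0$. Translate the $r_i$ so that a median is zero. Then $\operatorname{tr}K_c\le\sum_i|r_i|^p$. After a reflection, the positive values carry at least half of this sum. Since $\sum_{j\le N}1/j\le1+\log N$, there is a $j\le N/2$ such that the $j$th largest value $\sigma>0$ satisfies
$$j\sigma^p\ge\frac{\operatorname{tr}K_c}{2(1+\log N)}.$$

Let $I$ index the $j$ largest values, and let $J$ index the nonpositive values. The vector $z=\mathbf 1_I/j-\mathbf 1_J/|J|$ has sum zero and $\|z\|^2\le2/j$. For $r,r'\ge\sigma$ and $y,y'\le0$,
$$2\langle\phi(r)-\phi(y),\,\phi(r')-\phi(y')\rangle=(r-y')^p+(r'-y)^p-|r-r'|^p-|y-y'|^p\ge2\sigma^p.$$
The last step uses $(r-y')^p\ge\sigma^p+(r-\sigma)^p+|y'|^p$ and its counterpart for $r'-y$. Averaging gives $z^\top K_cz\ge\sigma^p$, which proves (20).

Finally, the matrices $K_c$ are positive semidefinite, so
$$\|K\|_F^2\ge\sum_c\lambda_{\max}(K_c)^2\ge\frac{(\operatorname{tr}K)^2}{16\,d\,(1+\log N)^2}.$$
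Comparing with (19) gives $d\gtrsim\eta^{-2}/\log^2N\gtrsim k^2/\log^2k$. ∎
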